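# Sharp asymmetry thresholds for receding-horizon control of periodic aggregative games with affine prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fele, De Paola, Angeli and Strbac coordinate players with staggered periodic tasks by rotating a one-period plan and revising it as time advances. This paper determines how far such a scheme can go beyond potential games, when prices are affine and strongly monotone and revisions are exact. Let $\alpha$ be the asymmetry angle of the price matrix and $q\ge2$ the number of distinct offsets. If players revise only when their task starts, the planned aggregate converges to equilibrium for all compact convex constraints and all initial plans if and only if $\alpha<\pi/(2q)$. A correction of the broadcast price restores convergence for every $\alpha$, and the gain it needs is determined up to a factor that tends to one with small asymmetry. If instead all idle players revise at every step, and the period is at least three, convergence is guaranteed if and only if the price matrix is symmetric. The convergence proof compares each decision with a power-law average of the same player's earlier decisions.

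## 1. Introduction

This work concerns populations of price-taking agents that repeat a task with a common period and different offsets. Fele et al. (2018) proposed a receding-horizon framework for such games. At each step a one-period plan is rotated forward, and some players revise their part of it. Convergence is proved whenever the revisions decrease a suitable Lyapunov function. Their Remark 10 notes that this hypothesis covers potential games and reaches beyond them, while their application is a potential game.

A potential is lost as soon as one resource affects the price of another more than it is affected in return, as with one-way interference between links. The following question then arises: *how much asymmetry can the rotating plan tolerate?* It is answered here for affine prices. The tolerance depends only on how many offsets there are and on who is allowed to revise.

Section 2 presents the game, and Section 3 the receding-horizon maps and the main results. Section 4 constructs the oscillations that make the results sharp, and Section 5 concludes. The convergence proofs are in the appendices.

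### 1.1. Relevant work – Sequential updates in non-potential games

Equilibria with asymmetric costs are classically treated as variational inequalities (Dafermos, 1980). The closest results on exact sequential responses assume contraction or block-dominance conditions (Pang, 1985; Scutari et al., 2014). Such conditions make each player's equilibrium strategy unique, so they exclude populations in which players can substitute for one another. Near-potential arguments give convergence to a set of approximate equilibria (Candogan et al., 2013). Cyclic methods for general monotone problems use small steps or extrapolation (Chow et al., 2017; Song and Diakonikolas, 2023).

Cycling of best responses goes back to Shapley (1964). The angle used below is the standard measure for angle-bounded operators (Brezis and Browder, 1975). A linear map is $n$-cyclically monotone exactly when this angle is at most $\pi/n$ (Asplund, 1970; see also Bartz et al., 2007). The polygon behind that fact is reused in Section 4.1.

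### 1.2. Relevant work – Receding-horizon games and multiplier methods

Receding-horizon games have been applied to demand-side management (Hall et al., 2022). Recent stability analyses use a potential (Patra et al., 2026) or filter the equilibrium input (Tatarenko and Bemporad, 2026). In linear-quadratic games, extending the horizon may fail to stabilize the loop (Salizzoni et al., 2026). These works do not address the rotating plan with staggered tasks.

Testing a monotone relation against an average of its past values is the multiplier technique of Zames and Falb (1968) and Willems and Brockett (1968). Zhang et al. (2021) used related quadratic constraints for first-order methods in games. The averaging weights below are the classical Grünwald–Letnikov coefficients of a fractional difference. The new step is to take the order $1-1/q$, which gives the exact threshold. The price correction is a form of derivative action, in the spirit of Shamma and Arslan (2005).

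### 1.3. Novel contributions

For affine, strongly monotone prices and exact revisions, the following are obtained.

- A necessary and sufficient condition, $\alpha<\pi/(2q)$, for guaranteed convergence when players revise at the start of their tasks. No dominance or strict convexity is assumed. The threshold does not depend on the number of players, the period or the constraints.
- A price correction that restores convergence above the threshold, with upper and lower bounds on its gain.
- A proof that more frequent revision can destroy convergence. If idle players revise at every step and $T\ge3$, every non-symmetric price matrix admits a persistent oscillation with four players and two offsets.

**Notation.** The imaginary unit is $\mathrm j$, and $z^*$ is the conjugate transpose of a complex vector. Instants are read modulo the period $T$. The space of one-period profiles is $E=(\mathbb R^m)^T$, with the Euclidean inner product. Matrices of size $m\times m$ act on $E$ instant by instant.

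## 2. Periodic aggregative game with asymmetric prices

Each player $i\in\mathcal N=\{1,\dots,N\}$ performs one task per period, in the window $\{\vartheta_i,\dots,\vartheta_i+\eta_i\}$, where $0\le\eta_i\le T-1$. The number of distinct offsets $\vartheta_i$ modulo $T$ is denoted by $q$. A task is executed by choosing a load profile in a set $X_i\subset E$, whose elements vanish outside the window.

A *plan* is an element $x\in\prod_iX_i$. Its aggregate and price are
$$\sigma=\sum_i x_i,\qquad p=P\sigma+c,$$
with $P\in\mathbb R^{m\times m}$ and $c\in E$. At price $p$, a profile $z\in X_i$ costs $\langle p,z\rangle+g_i(z)$. The set of its minimizers is denoted by $B_i(p)$. Write $P=H+S$, with $H$ symmetric and $S$ skew-symmetric.

**Assumption 1.** The matrix $H$ is positive definite. Each $X_i$ is nonempty, compact and convex, and each $g_i$ is convex and continuous.

This assumption holds throughout.

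### 2.1. Equilibrium characterization

The equilibrium notions are those of Fele et al. (2018).

**Definition 2.** A plan $x^\star$ is a *periodic equilibrium* if $x_i^\star\in B_i(P\sigma^\star+c)$ for all $i$. The set of these plans is $\widetilde{\mathcal W}$. An infinite-horizon strategy belongs to $\mathcal W$ if no player can lower its limit superior average cost, with the price sequence held fixed.

### 2.2. Asymmetry angle

**Definition 3.** The *asymmetry angle* of $P$ is the number $\alpha\in[0,\pi/2)$ given by
$$\tan\alpha=\tau:=\|H^{-1/2}SH^{-1/2}\|.$$

Thus $\alpha=0$ exactly when $P$ is symmetric.

**Lemma 4.** For all $z\in\mathbb C^m$, it holds that $\operatorname{Re}z^*Pz=z^*Hz$ and $|\operatorname{Im}z^*Pz|\le\tau\,z^*Hz$. If $\alpha>0$, there is a real-linear injection $\iota:\mathbb C\to\mathbb R^m$ such that
$$\langle P\iota u,\iota v\rangle=\operatorname{Re}[(1+\mathrm j\tau)u\bar v],\qquad \langle H\iota u,\iota v\rangle=\operatorname{Re}[u\bar v].\tag{1}$$

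*Proof.* The first claims follow from Definition 3. The skew matrix $S'=H^{-1/2}SH^{-1/2}$ admits orthonormal vectors $f_1,f_2$ with $S'f_1=\tau f_2$ and $S'f_2=-\tau f_1$. Set $\iota(a+\mathrm jb)=H^{-1/2}(af_1+bf_2)$. ∎

## 3. Receding-horizon framework

The receding-horizon map of Fele et al. (2018) is a rotation followed by an update. Since plans are indexed here by time modulo $T$, the rotation leaves them unchanged and only the update needs to be described.

**Definition 5.** Given a plan $x$, a set $I\subseteq\mathcal N$ and a gain $\lambda\ge0$, a *revision* is a plan $x^+$ with $x_i^+=x_i$ for $i\notin I$ and
$$x_i^+\in B_i\big(P\sigma^++c+\lambda H(\sigma^+-\sigma)\big)\qquad\forall i\in I.\tag{2}$$
At every time $t$ the plan is revised, and its component for instant $t$ is then implemented. Two choices of $I$ are considered.

- *Aligned map:* $I$ contains the players with $\vartheta_i\equiv t$, and $\lambda\ge0$ is fixed.
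- *Re-planning map:* $I$ contains all idle players, namely those with $t\notin\{\vartheta_i+1,\dots,\vartheta_i+\eta_i\}$, and $\lambda=0$.

The aligned map involves just the players whose optimality is required in Assumption 9(d) of Fele et al. (2018). The re-planning map involves every player whose window lies entirely in the prediction horizon. Under both maps a task is executed according to a single plan, so the implemented strategy $\psi$ is feasible.

### 3.1. Properties of the update maps

**Lemma 6.** Revisions exist, and all revisions of $x$ with the same $I$ and $\lambda$ have the same aggregate. In particular, periodic equilibria exist and share one aggregate $\sigma^\star$ and one price $p^\star$.

*Proof.* Existence follows from Kakutani's theorem. Given two revisions, test the optimality of each against the other and add. The difference $\delta$ of their aggregates satisfies $\langle(P+\lambda H)\delta,\delta\rangle\le0$, so $\delta=0$. For the last claim take $I=\mathcal N$ and $\lambda=0$. ∎

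A closed-loop solution is said to *converge* if its planned aggregate $\sigma(t)\in E$ tends to $\sigma^\star$.

**Lemma 7.** If a solution converges, the distance of its plan from $\widetilde{\mathcal W}$ tends to zero and $\psi\in\mathcal W$. If a solution is periodic and its implemented aggregate differs from $\sigma^\star$ at some instant, then $\psi\notin\mathcal W$.

*Proof.* In the first case, the prices in (2) and the realized prices tend to $p^\star$. Every player revises at least once per period. By compactness, every limit point of the plan is in $\widetilde{\mathcal W}$, and the possible saving on each executed task tends to zero. Hence $\psi\in\mathcal W$.

In the second case, suppose that $\psi\in\mathcal W$. Then every task is a best response to the realized prices, since any saving could be repeated periodically. Compare each task with $x_i^\star$, first at the realized prices and then at $p^\star$. Adding over the players and over a common period gives $\sum_t\langle P\delta_t,\delta_t\rangle\le0$, where $\delta_t$ is the error of the implemented aggregate. So $\delta_t\equiv0$, a contradiction. ∎

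### 3.2. Control design and implementation

A central entity can implement (2) by broadcasting a price to the revising players and collecting their aggregate until the two are consistent. The correction $\lambda H(\sigma^+-\sigma)$ uses aggregates only, and it vanishes at equilibrium. The results below show that its gain can be chosen from $P$ and $q$ alone.

### 3.3. Convergence and equilibrium results

**Theorem 8 (aligned map).** Fix $P$, $q\ge2$ and $\lambda\ge0$.

(a) Suppose that
$$\alpha<\frac{\pi}{2q}+\lambda\cos^2\alpha\,\sin\frac\pi q.\tag{3}$$
Then every solution converges, in every game with price matrix $P$ and $q$ offsets. If $\alpha<\pi/(2q)$, it also holds that $\sum_t\|\sigma(t)-\sigma^\star\|^r<\infty$ for all $r>2q$.

(b) Suppose that
$$\tan\alpha\ge(1+2\lambda)\tan\frac{\pi}{2q}.\tag{4}$$
Then, for any $T$ and any $q$ distinct offsets, there is a game with price matrix $P$ and $q$ players that has a $2T$-periodic solution with $\psi\notin\mathcal W$.

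In particular, for $\lambda=0$, convergence is guaranteed if and only if $\alpha<\pi/(2q)$.

*Proof.* See Appendix A for (a) and Section 4.1 for (b). ∎

As an illustration, let $P=\begin{pmatrix}1&\epsilon\\0&1\end{pmatrix}$ with $0\le\epsilon<2$, so that $\sin\alpha=\epsilon/2$. Without correction, two offsets tolerate any $\epsilon<\sqrt2$. With 24 hourly offsets the limit falls to $2\sin(\pi/48)\approx0.131$.

For $\alpha>\alpha_0:=\pi/(2q)$, the theorem guarantees convergence when $\lambda>\lambda_+$ and provides an oscillation when $\lambda\le\lambda_-$, where
$$\lambda_+=\frac{\alpha-\alpha_0}{\cos^2\alpha\,\sin2\alpha_0},\qquad \lambda_-=\frac{\sin(\alpha-\alpha_0)}{2\cos\alpha\,\sin\alpha_0}.$$
Both grow linearly with $q$ for fixed $\alpha$. Their ratio is at most $\alpha/(\sin\alpha\cos^2\alpha)$, which tends to one as $\alpha\to0$.

One might expect that letting more players revise can only help. The next result shows otherwise.

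**Theorem 9 (re-planning map).** Fix $P$ and $T\ge3$. Every solution converges, in every game with price matrix $P$ and period $T$, if and only if $P$ is symmetric. If it is not, there is a game with four players and two offsets that has a periodic solution with $\psi\notin\mathcal W$.

*Proof.* See Appendix B for symmetric $P$ and Section 4.2 for the converse. ∎

For $0<\alpha<\pi/4$, the same four-player game converges from every initial plan under the aligned map, by Theorem 8 with $q=2$.

## 4. Examples

In this section $\alpha>0$, $c=0$ and $g_i=0$. All loads lie in the plane $\iota(\mathbb C)$ and are written as complex numbers. By (1), an aggregate $s$ acts on the players as the price $\nu s$, where $\nu=1+\mathrm j\tau$. The loads are signed. They can be made nonnegative by translating the sets $X_i$ and adjusting $c$.

### 4.1. An oscillation of period 2T

Number the offsets in increasing order, and let
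$$\zeta=e^{-\mathrm j\pi/q},\qquad d_k=\zeta^k-\zeta^{k-1}.$$
Player $k\in\{1,\dots,q\}$ has the $k$-th offset and a window of length $T$. It chooses $y_k\in[-\frac12,\frac12]$ and applies the constant load $y_kd_k$. The zero plan is an equilibrium, so $\sigma^\star=0$.

Start with all $y_k=-\frac12$. The aggregate is then $-\frac12(\zeta^q-1)=1$ at every instant. Suppose that the aggregate is $\zeta^{k-1}$ when player $k$ revises. Switching to $y_k=\frac12$ turns it into $\zeta^k$. At the resulting corrected price, the marginal cost of $y_k$ per instant is
$$\operatorname{Re}\big[(\nu\zeta^k+\lambda d_k)\bar d_k\big]=\operatorname{Re}[\nu(1-\zeta)]+\lambda|1-\zeta|^2=\sin\frac\pi q\,\Big[(1+2\lambda)\tan\frac\pi{2q}-\tau\Big].$$
This is nonpositive under (4). Hence the switch satisfies (2), and by Lemma 6 it is the only revision.

After one period the whole plan has changed sign. By symmetry, it returns to its initial value after a second period. The implemented aggregate always has modulus one, so Lemma 7 gives Theorem 8(b). ∎

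### 4.2. An oscillation caused by re-planning

**Parameters.** Choose an integer $\kappa\ge2$ such that $\xi:=\tan(\pi/(2\kappa))<\tau$, and let $\zeta=e^{-\mathrm j\pi/\kappa}$. Write $1/\nu=a-\mathrm jb$, so that $a=1/(1+\tau^2)$ and $b=\tau a$. For $R,\rho>0$, define
$$G=R-\mathrm j\big(\xi R+b(1+\rho^2)\big),\qquad A_1=G-\frac1\nu,\qquad A_2=\mathrm j\xi G-\frac{\rho^2}\nu.$$
Then
$$\operatorname{Re}A_1=R-a,\qquad \operatorname{Re}A_2=\xi\big(\xi R+b(1+\rho^2)\big)-\rho^2a,$$
$$\operatorname{Im}A_2=-\operatorname{Im}A_1=\xi R+b\rho^2.$$
At $\rho=0$, the quantity $\operatorname{Re}A_1\operatorname{Re}A_2-(\operatorname{Im}A_1)^2$ equals $a\xi\,[R(\tau-\xi)-b]$. One can therefore fix $R$ large and then $\rho$ small so that
$$\operatorname{Re}A_1>0,\qquad\operatorname{Re}A_2>0,\qquad \operatorname{Re}A_1\operatorname{Re}A_2>(\operatorname{Im}A_1)^2.\tag{5}$$

**Players.** Only the instants $0,1,2$ carry load, so profiles are written as triples. For $n\in\mathbb Z$, let
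$$y_n=\frac{G\zeta^n}{1+\zeta^{-1}},\qquad u_n=-\zeta^n\big(A_1,\ (-1)^nA_2/\rho,\ 0\big).$$
Both sequences have period $2\kappa$. The players are as follows.

| Player | Offset | Window length | Feasible profiles |
|---|---|---|---|
| 1 | 0 | $T$ | $(y,-y/\rho,0)$ with $\lvert y\rvert\le\lvert y_0\rvert$ |
| 2 | 2 | $T$ | $(y,y/\rho,y)$ with $\lvert y\rvert\le\lvert y_0\rvert$ |
| 3 | 0 | 2 | convex hull of $u_0,\dots,u_{2\kappa-1}$ |
| 4 | 2 | 1 | $(0,0,y)$ with $\lvert y\rvert\le\lvert y_0\rvert$ |

The $u_n$ sum to zero over a period. Hence the zero plan is feasible and $\sigma^\star=0$.

**The solution.** Number the times congruent to $0$ or $2$ by $n=0,1,2,\dots$. Players 1, 3 and 4 revise at even $n$, and players 2, 3 and 4 at odd $n$.

Define the $n$-th plan as follows. Whichever of players 1 and 2 revises takes $y_n$, and the other keeps $y_{n-1}$. Player 3 takes $u_n$, and player 4 cancels the load at instant 2. The initial plan is the one with $n=-1$.

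Since $y_n+y_{n-1}=G\zeta^n$ and $y_n-y_{n-1}=-\mathrm j\xi G\zeta^n$, the aggregate of the $n$-th plan is $p_n/\nu$, where
$$p_n=\zeta^n\big(1,\ (-1)^n\rho,\ 0\big).$$
At the price $p_n$, every profile of the revising player among 1 and 2 costs zero. The same holds for player 4.

For player 3, replacing $u_n$ by $u_{n-k}$ raises the cost by
$$D_k=\operatorname{Re}\big[A_1(1-e^{\mathrm j\phi})+A_2\big(1-(-1)^ke^{\mathrm j\phi}\big)\big],\qquad\phi=\frac{k\pi}\kappa.$$
For even $k$, this is $(A_1+A_2)(1-\cos\phi)$, where $A_1+A_2$ is real and positive. For odd $k$,
$$\frac{D_k}2=\operatorname{Re}A_1\sin^2\frac\phi2+2\operatorname{Im}A_1\sin\frac\phi2\cos\frac\phi2+\operatorname{Re}A_2\cos^2\frac\phi2,$$
which is positive by (5). Thus $u_n$ is the unique best response of player 3, and the $n$-th plan satisfies (2).

At all other times only players 3 and 4 can be idle. They are already best responding, so the plan is kept.

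No other revision is possible. Indeed, Lemma 6 fixes the aggregate, the price then fixes the profile of player 3, and the aggregate fixes the remaining profiles.

The solution has period $\kappa T$. At every time congruent to $0$, its implemented aggregate has modulus $1/|\nu|$. Lemma 7 gives the negative part of Theorem 9. ∎

**Remark 10.** The routing scheme of Fele et al. (2018) also lets players adjust tasks in progress. That freedom would not remove either oscillation. The load at the first instant determines the whole profile for every player in Section 4.1, and for players 1 and 2 above. Player 3 is already best responding while its task runs.

## 5. Conclusions

For affine, strongly monotone prices and exact revisions, the asymmetry that a rotating plan can tolerate has been determined. It is $\pi/(2q)$ when players revise only at the start of their tasks. It is zero when all idle players revise at every step and $T\ge3$. In the first case, a price correction with gain of order $q$, for fixed asymmetry, restores convergence in all games.

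Three questions are left open: the exact gain between $\lambda_-$ and $\lambda_+$, the re-planning map with $T=2$, and nonlinear prices.

## Appendix A. Proof of Theorem 8(a)

**Choice of the order.** There is $\beta\in[1/q,1)$ such that
$$\frac{\beta\pi}2>\alpha,\qquad \beta q-1\le\frac{2q}\pi\,\lambda\cos\alpha\,\cos\frac{\beta\pi}2\,\sin\frac\pi q.\tag{A.1}$$
If $\alpha<\pi/(2q)$, take $\beta=1/q$. Otherwise, (3) says that the second inequality is strict at $\beta=2\alpha/\pi$, so any slightly larger $\beta$ works.

Let $w_k$ be the Taylor coefficients of $(1-z)^{-\beta}$, namely $w_0=1$ and $w_k=w_{k-1}(k-1+\beta)/k$. They decrease to zero. Hence the numbers $b_k=w_{k-1}-w_k$, $k\ge1$, are positive and sum to one.

**Indexing.** Group the players by offset, and number the groups $0,\dots,q-1$ in the order in which they revise. Number the revisions with $I\neq\varnothing$ by $n=q,q+1,\dots$. Let $x^n$ be the plan after revision $n$, and $I_n$ the group with number $n\bmod q$.

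Fix $x^\star\in\widetilde{\mathcal W}$ and extend the sequence backwards. Set $x^n=x^\star$ for $n<0$. At the steps $n=0,\dots,q-1$, let group $n$ switch from $x^\star$ to its initial plan. Then only the players in $I_n$ move at any step $n\in\mathbb Z$. With $\sigma^n$ the aggregate of $x^n$, define
$$e_n=\sigma^n-\sigma^\star,\qquad d_n=e_n-e_{n-1}=\sum_{i\in I_n}(x_i^n-x_i^{n-q}).$$

**Comparison with past decisions.** For $i\in I_n$, let
$$z_i^n=\sum_{k\ge1}b_k\,x_i^{n-kq}\in X_i.$$
This is a finite convex combination, because all sufficiently old terms equal $x_i^\star$. Summation by parts gives
$$v_n:=\sum_{i\in I_n}(x_i^n-z_i^n)=\sum_{k\ge0}w_k\,d_{n-kq}.\tag{A.2}$$
By compactness, $e_n$ and $v_n$ are bounded.

Define
$$f_i(z)=\langle p^\star,z-x_i^\star\rangle+g_i(z)-g_i(x_i^\star),\qquad F_n=\sum_{i\in I_n}f_i(x_i^n).$$
Each $f_i$ is convex and nonnegative on $X_i$, and $F_n=0$ for $n<0$. For $n\ge q$, test (2) against $z_i^n$ and sum over $I_n$. Convexity yields
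$$\langle Pe_n+\lambda Hd_n,v_n\rangle\le\sum_{k\ge1}b_kF_{n-kq}-F_n.$$
Now sum over $q\le n\le L$. Each $F_l$ receives total weight at most one from the first term on the right, so the right-hand sides add up to at most $F_0+\dots+F_{q-1}$. Including the first $q$ terms on the left,
$$\sum_{n=0}^L\langle Pe_n+\lambda Hd_n,v_n\rangle\le C_0\qquad\forall L\ge q,\tag{A.3}$$
with $C_0$ independent of $L$.

**Truncation.** Let $e_n^L=e_n$ for $n\le L$ and $e_n^L=0$ otherwise. Define $d_n^L=e_n^L-e_{n-1}^L$ and $v_n^L=\sum_kw_kd_{n-kq}^L$. These agree with $d_n$ and $v_n$ for $n\le L$.

In the sum of $\langle Pe_n^L+\lambda Hd_n^L,v_n^L\rangle$ over all $n$, the only further term has $n=L+1$. It equals $-\lambda\langle He_L,v_{L+1}-e_{L+1}\rangle$, which is bounded. Therefore
$$Q_L:=\sum_{n\in\mathbb Z}\langle Pe_n^L+\lambda Hd_n^L,v_n^L\rangle\le C_1,\tag{A.4}$$
with $C_1$ independent of $L$.

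**Frequency domain.** For $\omega\in(-\pi,\pi)$, put
$$\hat e=\sum_ne_n^Le^{-\mathrm jn\omega},\qquad W=(1-e^{-\mathrm jq\omega})^{-\beta},\qquad M=(1-e^{-\mathrm j\omega})W,$$
using the principal branch. Since $\beta<1$, the function $W$ is integrable and has Fourier series $\sum_kw_ke^{-\mathrm jkq\omega}$. Since $\hat e$ is a trigonometric polynomial, termwise integration gives
$$Q_L=\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{Re}\Big[M\,(P\hat e)^*\hat e+\lambda W|1-e^{-\mathrm j\omega}|^2\,\hat e^*H\hat e\Big]d\omega.$$
Let $\varphi=\arg M$, and note that $|\arg W|\le\beta\pi/2$. Lemma 4 then implies
$$Q_L\ge\frac1{2\pi\cos\alpha}\int_{-\pi}^\pi\Gamma(\omega)\,|M|\,\hat e^*H\hat e\,d\omega,\tag{A.5}$$
where
$$\Gamma(\omega)=\cos(|\varphi|+\alpha)+\lambda\cos\alpha\,\cos\frac{\beta\pi}2\,|1-e^{-\mathrm j\omega}|.$$

**Phase estimate.** The function $\Gamma$ is even, so consider $\omega\in(0,\pi)$ with $q\omega\notin2\pi\mathbb Z$. Let $\chi\in(0,2\pi)$ be $q\omega$ modulo $2\pi$. Then
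$$\varphi=\frac{\pi-\omega}2-\beta\,\frac{\pi-\chi}2=(1-\beta)\frac\pi2+\frac{\beta\chi-\omega}2.$$
With $\ell=\min\{\omega/2,\pi/q\}$, it follows that
$$|\varphi|\le(1-\beta)\frac\pi2+(\beta q-1)\ell.\tag{A.6}$$
Indeed, if $\omega<2\pi/q$, then $\chi=q\omega$ and equality holds. If $\omega>2\pi/q$, then
$$-\frac{\beta\pi}2\le\varphi\le(1+\beta)\frac\pi2-\frac\pi q.$$
The upper limit is the right-hand side of (A.6), and it is at least $\beta\pi/2$ because $q\ge2$.

The cosine is 1-Lipschitz and decreases on $[0,\pi]$. So (A.6) gives
$$\cos(|\varphi|+\alpha)\ge\sin\Big(\frac{\beta\pi}2-\alpha\Big)-(\beta q-1)\ell.$$
Concavity of the sine on $[0,\pi/q]$ gives
$$|1-e^{-\mathrm j\omega}|\ge2\sin\ell\ge\frac{2q}\pi\,\ell\,\sin\frac\pi q.$$
By (A.1), these two bounds imply that $\Gamma\ge\sin(\beta\pi/2-\alpha)>0$ almost everywhere.

**Convergence.** Since $|1-e^{-\mathrm jq\omega}|\le q|1-e^{-\mathrm j\omega}|$, it holds that $|M|\ge q^{-\beta}|1-e^{-\mathrm j\omega}|^{1-\beta}$. Combining (A.4) and (A.5),
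$$\sup_L\int_{-\pi}^\pi|\omega|^{1-\beta}\,\|\hat e\|^2\,d\omega<\infty.$$
Let $r>2/\beta$, and let $s\in(1,2)$ be its conjugate exponent. Then $(1-\beta)s/(2-s)<1$, so $|\omega|^{-(1-\beta)s/(2-s)}$ is integrable. By Hölder's inequality, $\hat e$ is bounded in $L^s$, uniformly in $L$. The Hausdorff–Young inequality now bounds $\sum_{n\le L}\|e_n\|^r$ uniformly in $L$.

Hence $\sum_n\|e_n\|^r<\infty$ and $e_n\to0$. Each plan is held for at most $T$ steps, so the same summability holds in the original time variable. The choice $\beta=1/q$ gives every $r>2q$. ∎

## Appendix B. Proof of Theorem 9 for symmetric prices

This part is the usual potential argument, as in Fele et al. (2018). Let
$$V(x)=\tfrac12\langle H\sigma,\sigma\rangle+\langle c,\sigma\rangle+\sum_ig_i(x_i).$$
For $P=H$ and $\lambda=0$, testing (2) against the previous plan gives
$$V(x)-V(x^+)\ge\tfrac12\big\langle H(\sigma^+-\sigma),\sigma^+-\sigma\big\rangle.$$
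Since $V$ is bounded below on the set of plans, $\sigma(t+1)-\sigma(t)\to0$.

After the first period, each player's profile is a best response to the price at its last revision, which took place within the last $T$ steps. The difference between that price and the current one tends to zero. Every limit point of the plan is therefore a periodic equilibrium, and Lemma 6 gives $\sigma(t)\to\sigma^\star$. ∎
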